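# Sharp small-noise exponents for the optimal linear response of interval exchange maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider interval exchange maps with smooth symmetric additive noise of amplitude $\epsilon$, and the perturbations that maximise the response of the expectation of an observable. For almost every irreducible exchange, and every nonconstant observable that is $C^2$ on the exchanged intervals, the optimal response to $L^2$ perturbations of the map is $\epsilon^{-2(1+\theta)/3+o(1)}$. The number $\theta$ belongs to a finite set built from the Kontsevich–Zorich exponents. For a generic smooth observable in genus at least two, $\theta$ is the second exponent. In this case we also show that (i) the optimal perturbation oscillates at scale $\epsilon^{2/3}$, (ii) for perturbations of uniform size $\delta$, linear response predicts the optimal gain up to the scale $\delta=\epsilon^{4/3}$ and not beyond, and (iii) the best Hölder exponent of the response that is uniform in the noise is $(1-\theta)/2$. We apply these results to the map and observable studied numerically by Antown, Froyland and Galatolo.

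[**MSC2020**]: 37E05, 37H30, 49N05, 60J05

## 1 Introduction

Additive noise makes the statistics of a dynamical system depend smoothly on the system, even if the underlying map is discontinuous and has no hyperbolicity. Antown, Froyland and Galatolo [AFG] used this to find the unique infinitesimal perturbation, of the kernel or of the map, that most increases the expectation of an observable. Their theory is infinitesimal and works at a fixed noise level. In their experiments with an interval exchange, the optimisers become more oscillatory when the noise is reduced.

In the present paper we determine, for interval exchanges, how far these two restrictions can be relaxed. We find how fast the optimal response grows as the noise vanishes, and how large a perturbation may be before the first-order prediction fails.

Linear response for maps with additive noise was studied in [GG]. Optimal response was treated for finite Markov chains in [ADF], and more recently for expanding maps [FG], stochastic differential equations [DFGJN] and data-driven models [FGP]. The zero-noise limit of the response is proposed as a problem in [B], in the setting of unimodal maps. The closest result on finite perturbations that we know is due to Galatolo and Sorrentino [GS]. They obtain essentially optimal Hölder exponents for the statistical stability of Diophantine rotations, with exponent $1/2$ for a typical rotation.

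Work on interval exchanges with diffusion has concentrated on mixing rates; see e.g. [ANK, FGW]. Lester, Heyman and Le Borgne [LHL] derive the length scale $\epsilon^{2/3}$ by a physical argument, for protocols whose cuts decorrelate. They explicitly exclude a fixed interval exchange.

Without noise, Zorich [Z2] and Forni [F] showed that the Kontsevich–Zorich exponents govern the growth of Birkhoff sums. Marmi, Moussa and Yoccoz [MMY] solved the cohomological equation, and Marmi and Yoccoz [MY] proved Hölder regularity of its solutions. Our deterministic input, Proposition 3.4, is assembled from their methods. To our knowledge, these exponents have not previously been connected to the response of the noisy system.

The present work attaches an exponent $\theta\in[-1,1)$ to each observable. We prove that the optimal map response $\mathcal M_\epsilon$ of [AFG] satisfies
$$\mathcal M_\epsilon=\epsilon^{-\frac23(1+\theta)+o(1)}.$$
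For a typical order-reversing exchange of four intervals, the growth exponents that occur are exactly $\frac89,\frac23,\frac49,\frac29,0$, and the first is generic.

The heuristic picture is the following. In $n$ steps the map cuts the interval into pieces of length $1/n$, and the noise moves a point by $\epsilon\sqrt n$. These lengths agree when $n=\epsilon^{-2/3}$. Sums of the observable over $n$ steps differ by $n^\theta$ between neighbouring pieces. A push of size $n^{-2}$ per step suffices to select a piece, and it changes the average by $n^{\theta-1}$. The ratio is $n^{1+\theta}$.

Our results identify exponents, not constants. We do not treat the optimisation of the mixing rate, which is the other problem considered in [AFG].

The paper is organised as follows. In Section 2 we express the optimal responses through a Poisson equation. In Section 3 we introduce a full-measure class of exchanges and the exponent $\theta$. Section 4 contains the estimates for the noisy system. In Section 5 we obtain matching bounds for the optimal responses (Theorem 5.1) and describe the oscillation of the optimiser (Theorem 5.2). In Section 6 we treat non-infinitesimal perturbations (Theorem 6.1). In Section 7 we apply the results to exchanges of four intervals, including the example of [AFG] (Theorem 7.2).

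## 2 Optimal linear response for interval exchanges with additive noise

In this section we fix the setting and recall the optimisation problems of [AFG]. Let $\Pi(x)=\min_{i\in\mathbb Z}|x-2i|$ be the reflection of $\mathbb R$ onto $[0,1]$. For $0<\epsilon\le\frac12$ consider
$$X_{i+1}=\Pi\big(T(X_i)+\epsilon\omega_i\big).\tag{1}$$
Our standing assumptions are:

- **(T1)** $T$ exchanges $d\ge2$ intervals $I_\alpha=[\beta_{\alpha-1},\beta_\alpha)$, where $0=\beta_0<\dots<\beta_d=1$, by an irreducible permutation. The orbits of $\beta_1,\dots,\beta_{d-1}$ are infinite and disjoint (Keane's condition, which implies minimality).
- **(T2)** The $\omega_i$ are i.i.d. with an even density $\rho\in C^2(\mathbb R)$, supported in $[-1,1]$, with $\rho(0)>0$.

Let $V\subset L^2([0,1])$ be the space of zero-average functions. An *observable* is a nonzero $c\in V$ whose restriction to each $I_\alpha$ extends to a $C^2$ function on $\overline{I_\alpha}$. We write $c'$ for its piecewise derivative. Subtracting the average does not affect any response. Constants in $\lesssim$ and $\asymp$ are independent of $\epsilon$, and $\operatorname{Var}$ denotes total variation.

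### 2.1 The noise operator

Put $Nf(x)=\int f(\Pi(x+\epsilon z))\rho(z)\,dz$. The transfer operator $L$ of (1) has adjoint $L^*f=(Nf)\circ T$. Let $f_j=\langle f,\sqrt2\cos\pi jx\rangle$ and define
$$[f]^2=\sum_{j\ge1}\min(1,\epsilon j)^2f_j^2 .$$

**Lemma 2.1.** *The operator $N$ is self-adjoint, and the following hold for $f\in L^2$.*

*(a) $\langle f,f-Nf\rangle\asymp\|f\|_2^2-\|Nf\|_2^2\asymp[f]^2$.*

*(b) $\epsilon\|(Nf)'\|_2+\epsilon^2\|(Nf)''\|_2\lesssim[f]$.*

*(c) One can write $f=f^\flat+f^\sharp$ with $\epsilon\|(f^\flat)'\|_2+\|f^\sharp\|_2\lesssim[f]$.*

*(d) For $\phi\in C_c^\infty(0,1)$,*
$$|\langle f-Nf,\phi\rangle|\lesssim\epsilon^2\min\big\{\operatorname{Var}(f)\|\phi'\|_\infty,\ \epsilon^{-1}[f]\|\phi'\|_\infty,\ \|f\|_2\|\phi''\|_\infty\big\},$$
$$|\langle f,\phi'\rangle|\lesssim\min\big\{\operatorname{Var}(f)\|\phi\|_\infty,\ \epsilon^{-1}[f](\|\phi\|_\infty+\epsilon\|\phi'\|_\infty),\ \|f\|_2\|\phi'\|_\infty\big\}.$$

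*Proof.* The operator $N$ is a convolution on $\mathbb R/2\mathbb Z$, restricted to even functions. It multiplies $\cos\pi jx$ by $\hat\rho(\pi j\epsilon)$, where $\hat\rho(s)=\int\cos(sz)\rho(z)\,dz$. Any even compactly supported density satisfies $1-\hat\rho(s)\asymp1-\hat\rho(s)^2\asymp\min(1,s^2)$, which gives (a). The bound $|\hat\rho(s)|\lesssim\min(1,s^{-2})$ gives (b). For (c), cut the cosine series at $j=1/\epsilon$.

In the first line of (d), the first bound follows from
$$\langle f-Nf,\phi\rangle=\tfrac12\iint\big(f(\Pi(x+\epsilon z))-f(x)\big)\big(\phi(\Pi(x+\epsilon z))-\phi(x)\big)\rho(z)\,dz\,dx .$$
The second follows from Cauchy–Schwarz for this form, part (a), and $[\phi]\le\epsilon\|\phi'\|_2$. The third follows from $\|\phi-N\phi\|_\infty\le\epsilon^2\|\phi''\|_\infty$. In the second line, integrate by parts against $f$ for the first bound and against $f^\flat$ for the second. The third is immediate. ∎

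Lebesgue measure is stationary for (1), and $\|L^*f\|_2=\|Nf\|_2$. By (a), $L^*$ and $L$ are strict contractions of $V$. Hence the mixing hypothesis of [AFG] holds, and
$$R=(\mathrm{Id}-L^*)^{-1}:V\to V$$
has norm $\lesssim\epsilon^{-2}$.

### 2.2 Formulae for the optimal responses

For an observable $c$, set
$$u=Rc,\qquad v=Nu,\qquad\text{so that}\qquad u=c+v\circ T.\tag{2}$$
Let $\kappa(x,y)$ be the kernel of $L$. By [AFG, Corollary 3.5 and Proposition 6.3], the derivatives of the expectation of $c$ along a kernel perturbation $\dot\kappa$ and along a map perturbation $\dot T$ are, respectively,
$$\iint u(x)\dot\kappa(x,y)\,dx\,dy\qquad\text{and}\qquad\int v'(Ty)\,\dot T(y)\,dy .$$

Fix $0<l<1$. Let $\mathcal K_\epsilon$ be the maximum of the first expression over all $\dot\kappa$ supported in $\{\kappa\ge l\}$ with $\int\dot\kappa(x,y)\,dx=0$ and $\|\dot\kappa\|_2\le1$. Let $\mathcal M_\epsilon$ be the maximum of the second over $\|\dot T\|_2\le1$. These are the problems solved in [AFG, Theorems 5.4 and 7.4], the latter with unrestricted support as in their experiments.

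We also use the asymptotic variance $\sigma_\epsilon^2=\lim_m\frac1m\mathbb E\big(\sum_{i<m}c(X_i)\big)^2$, with $X_0$ uniformly distributed.

**Lemma 2.2.** *We have $\mathcal M_\epsilon=\|v'\|_2$. If this is nonzero, the maximiser is $\dot T_\epsilon=v'\circ T/\|v'\|_2$. For small $\epsilon$, we have $\sigma_\epsilon\asymp[u]$ and $\mathcal K_\epsilon\asymp\epsilon^{1/2}[u]$.*

*Proof.* The first two statements are Cauchy–Schwarz. The usual martingale decomposition
$$\sum_{i<m}c(X_i)+u(X_m)-u(X_0)=\sum_{i<m}\big(u(X_{i+1})-L^*u(X_i)\big)\tag{3}$$
has second moment $m(\|u\|_2^2-\|Nu\|_2^2)$. This second moment is therefore $m\sigma_\epsilon^2$, and $\sigma_\epsilon\asymp[u]$.

By orthogonal projection,
$$\mathcal K_\epsilon^2=\int\min_s\int_{\{x:\kappa(x,y)\ge l\}}(u(x)-s)^2\,dx\,dy .$$
For some $a>0$ and all small $\epsilon$, the inner domain contains $\{|x-Ty|\le a\epsilon\}\cap[0,1]$ and is contained in $\{|x-Ty|\le\epsilon\}$. Thus $Q(a\epsilon)\le\mathcal K_\epsilon^2\le Q(\epsilon)$, where
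$$Q(b)=\int\min_s\int_{|x-z|\le b}(u(x)-s)^2\,dx\,dz .$$
Let $N_b$ be the noise operator for the uniform density on $[-b,b]$. Its kernel lies between $1/(2b)$ and $1/b$ on $\{|x-z|\le b\}$ and vanishes elsewhere. Hence $Q(b)\asymp b(\|u\|_2^2-\|N_bu\|_2^2)$. Lemma 2.1(a) also holds for $N_b$, and the claim follows. ∎

## 3 Regular interval exchanges and the exponent of an observable

In this section we collect what we need about the deterministic map.

### 3.1 Rauzy–Veech towers

We refer to [MMY, Z1] for the following facts. Rauzy–Veech induction, observed along an increasing sequence of times, gives nested intervals $I^k=[0,1/n_k)$ with $n_0=1$. The first return map $T_k$ to $I^k$ exchanges $d$ intervals $I^k_\alpha$, with return times $h^k_\alpha$. The *floors* $T^jI^k_\alpha$, $0\le j<h^k_\alpha$, are intervals that partition $[0,1)$. Each floor lies in one of $I_1,\dots,I_d$.

Let $B(k,k')_{\alpha\gamma}$ count the visits of $I^{k'}_\alpha$ to $I^k_\gamma$ before it returns to $I^{k'}$. These matrices have determinant $\pm1$. The *special Birkhoff sum* of $\varphi$ is
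$$\varphi_k=S_{h^k_\alpha}\varphi\ \text{ on }I^k_\alpha,\qquad\text{where } S_m\varphi=\sum_{j<m}\varphi\circ T^j .$$
We identify $\chi\in\mathbb R^d$ with a function that is constant on each $I_\alpha$. Its special Birkhoff sum is then $B(0,k)\chi$.

**Definition 3.1.** We call $T$ *regular* if the times can be chosen so that, as $k\to\infty$:

- **(R1)** $k^{-1}\log n_k$ has a positive finite limit, $|I^k_\alpha|=n_k^{-1+o(1)}$, and $h^k_\alpha=n_k^{1+o(1)}$.
- **(R2)** There are a basis $\chi_1,\dots,\chi_d$ of $\mathbb R^d$ and numbers $1=\theta_1>\theta_2\ge\dots\ge\theta_d=-1$ with sum zero, such that $|B(0,k)\chi_i|=n_k^{\theta_i+o(1)}$.

Since $B(k,k+1)_{\alpha\gamma}\le|I^k|/|I^{k+1}_\alpha|$, (R1) implies $\|B(k,k+1)\|=n_k^{o(1)}$.

**Remark 3.2.** For each irreducible permutation, almost every length vector gives a regular exchange. Indeed, Zorich's acceleration has an ergodic probability measure, equivalent to Lebesgue measure, for which the cocycle is log-integrable [Z1]. By the ergodic theorem, a fixed positive product of the matrices occurs within $o(k)$ steps on either side of step $k$, and products over such windows have norm $e^{o(k)}$. So at level $k$ the ratios of the lengths, and of the heights, are $e^{o(k)}$. Together with $\sum_\alpha h^k_\alpha|I^k_\alpha|=1$ and Oseledets' theorem, this gives (R1) and (R2).

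The $\theta_i$ are then the Kontsevich–Zorich exponents. In genus $g$ they consist of $1>\theta_2>\dots>\theta_g>0$, their negatives, and $d-2g$ zeros [Z1, F, AV].

The next lemma is a standard consequence of (R1).

**Lemma 3.3.** *Let $T$ be regular.*

*(a) The points $T^j\beta_i$, for $|j|\le m$ and $1\le i<d$, together with the point $1$, have mutual distances at least $m^{-1-o(1)}$.*

*(b) For $\eta>0$ and large $k$, the sets $T^jI^k$, $0\le j\le n_k^{1-\eta}$, are disjoint intervals, each contained in a single $I_\alpha$.*

*Proof.* By irreducibility, $0=T\beta_{i_0}$ for some $1\le i_0<d$. Let $k$ be least with $\min_\alpha h^k_\alpha\ge m$, and let $k'$ be least with $|I^{k'}|\le\min_\alpha|I^k_\alpha|$. By (R1), $n_{k'}=m^{1+o(1)}$.

Each $\beta_i$ is the left endpoint of a floor at every level. Its last visit to $I^k$ at a time $\le0$ is therefore the left endpoint of some $I^k_\alpha$, and its next visit is the left endpoint of $T_kI^k_\alpha$. Such a point lies outside $I^{k'}$ unless it is $0$. By Keane's condition, this happens only for the visit $T\beta_{i_0}$.

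Visits to $I^k$ are at least $m$ steps apart. So for $|j|\le m$ the points $T^j\beta_i$ stay on the left side of one tower of level $k'$, except that $T^j\beta_{i_0}$, $1\le j\le m$, climbs the left side of the tower over $0$. All these points are thus distinct left endpoints of floors of level $k'$. This proves (a).

By (a), no point $T^{-j}\beta_i$ with $0\le j\le n_k^{1-\eta}$ lies in $I^k$. The sets in (b) are disjoint because all return times exceed $n_k^{1-\eta}$. ∎

### 3.2 The exponent of an observable

Define
$$\Theta=\{\theta_2,\dots,\theta_d\}\cup\{\theta_j-1:\theta_j>0\}\subset[-1,1).$$

**Proposition 3.4.** *Let $T$ be regular. Each observable $c$ has an exponent $\theta=\theta(c)\in\Theta$ with the following properties.*

*(a) $\|c_k\|_\infty+n_k^{-1}=n_k^{\theta+o(1)}$.*

*(b) $\max_{j\le m}\|S_jc'\|_\infty\le m^{1+\theta+o(1)}$.*

*(c) There is a bounded $G\in V$, with $G=0$ if $\theta\ge0$, such that*
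$$|S_jc(x)-G(x)+G(y)|\le m^{\theta+o(1)}$$
*uniformly for $0\le j\le m$ and $|y-T^jx|\le1/m$.*

*Furthermore, every element of $\Theta$ is the exponent of some observable, and $\theta(c)\ge0$ whenever $\int c'\ne0$. If $\theta_2>0$, then $\theta(c)=\theta_2$ for all $c\in V\cap C^2([0,1])$ outside a closed hyperplane.*

*Proof.* See Appendix A. ∎

## 4 Estimates for the noisy system

In this section we prove the three estimates on which the main theorems rest. From now on $T$ is regular and
$$n=\epsilon^{-2/3}.$$

### 4.1 Transporting densities along the towers

Fix $0<\eta<\frac12$ and let $\epsilon$ be small. Let $k$ be the largest level with $n_k\le n$, so that $n_k=n^{1+o(1)}$. Put $t=\lfloor n^{1-\eta}\rfloor$.

Fix a probability density in $C_c^\infty(0,1)$. A *bump* is the probability density obtained by rescaling it to a subinterval of $I^k$ of length at least $n^{-1-\eta}$. For a bump $\psi$, write $\psi_j=\psi\circ T^{-j}$. Finally, set
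$$|w|_*=\min\big\{\operatorname{Var}(w),\ \epsilon^{-1}[w],\ n^{1+\eta}\|w\|_2\big\}.$$

**Lemma 4.1.** *Let $w\in L^2$ and $\varphi=w-L^*w$.*

*(a) If $\psi$ is a bump on a subinterval of $I^k_\alpha$ and $0\le a\le b\le h^k_\alpha+t$, then*
$$\Big|\sum_{a\le j<b}\langle\varphi,\psi_j\rangle-\langle w,\psi_a-\psi_b\rangle\Big|\lesssim n^{-1+2\eta}|w|_* .$$

*(b) If $\psi,\tilde\psi$ are any two bumps, then*
$$\Big|\frac1t\sum_{j<t}\langle w,\psi_j-\tilde\psi_j\rangle\Big|\lesssim n^{-1+\eta}|w|_* .$$

*Proof.* We have
$$\langle\varphi,\psi_j\rangle=\langle w,\psi_j-\psi_{j+1}\rangle+\langle w-Nw,\psi_{j+1}\rangle .$$
The left side of (a) is therefore $|\langle w-Nw,\phi\rangle|$, where $\phi=\sum_{a<j\le b}\psi_j$.

Each $\psi_j$ here is a translate of $\psi$. Those with $j<h^k_\alpha$ lie in disjoint floors, and the others lie in the disjoint intervals of Lemma 3.3(b). Hence $\|\phi'\|_\infty\lesssim n^{2+2\eta}$ and $\|\phi''\|_\infty\lesssim n^{3+3\eta}$. Since $\epsilon^2=n^{-3}$, Lemma 2.1(d) gives (a).

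For (b), each $\psi_j-\tilde\psi_j$ has integral zero and is supported in $T^jI^k$. So $\frac1t\sum_{j<t}(\psi_j-\tilde\psi_j)=\phi'$ for some $\phi\in C_c^\infty(0,1)$ with $\|\phi\|_\infty\le1/t$ and $\|\phi'\|_\infty\lesssim n^{1+\eta}/t$. Apply Lemma 2.1(d), using $\epsilon n^{1+\eta}\le1$. ∎

### 4.2 A bound for the resolvent

The number $1/\|R\|$ is the singular value gap of Chatterjee [C]. Lemma 4.1 improves the elementary bound $\|R\|\lesssim\epsilon^{-2}$.

**Proposition 4.2.** *Uniformly in $\varphi\in V$,*
$$\|R\varphi\|_2\le n^{1+o(1)}\|\varphi\|_2\qquad\text{and}\qquad\|(NR\varphi)'\|_2\le n^{2+o(1)}\|\varphi\|_2 .$$

*Proof.* Let $w=R\varphi$. By Lemma 2.1(a),
$$[w]^2\lesssim\|w\|_2^2-\|w-\varphi\|_2^2\le2\|w\|_2\|\varphi\|_2.\tag{4}$$
Put $E=n^{1+\eta}\|\varphi\|_2+n^{1/2+2\eta}[w]$. Let $\psi^\alpha$ be the bump on the whole of $I^k_\alpha$. Let $Pw$ be the function equal to $\langle w,\psi^\alpha_j\rangle$ on the floor $T^jI^k_\alpha$.

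We have $\sum_{j<h^k_\alpha}\psi^\alpha_j\lesssim n^{1+\eta}$. So Lemma 4.1(a) shows that $Pw$ has oscillation $\lesssim E$ on each tower. By Lemma 4.1(b), its averages over the first $t$ floors of two different towers differ by $\lesssim E$. Thus $Pw$ has oscillation $\lesssim E$ on $[0,1)$.

The operator $P$ is uniformly bounded on $L^2$, and $\|f-Pf\|_2\le n_k^{-1}\|f'\|_2$ for $f\in H^1$. Lemma 2.1(c) then gives
$$\|w-Pw\|_2\lesssim\big(1+(\epsilon n_k)^{-1}\big)[w]\lesssim E .$$
As $w$ has zero average, $\|w\|_2\lesssim E$. Inserting (4) gives $\|w\|_2\lesssim n^{1+4\eta}\|\varphi\|_2$. Since $\eta$ is arbitrary, the first bound follows. The second follows from the first, (4) and Lemma 2.1(b). ∎

### 4.3 Sums along noisy trajectories

We allow a perturbation of the map here, for use in Section 6. Let $\widetilde T$ be a Borel map of $[0,1]$ with $\sup|\widetilde T-T|\le\delta$, and let $X_i$ follow (1) with $\widetilde T$ in place of $T$. With $G$ from Proposition 3.4, put
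$$Y_j=\sum_{i<j}c(X_i)-G(X_0)+G(X_j).$$

**Proposition 4.3.** *Fix $\eta>0$. If $\epsilon\le m^{-3/2-\eta}$ and $\delta\le m^{-2-\eta}$, then*
$$\sup_x\max_{j\le m}\big(\mathbb E_xY_j^2\big)^{1/2}\le m^{\theta+o(1)}\qquad(m\to\infty),$$
*uniformly in $\epsilon$, $\delta$ and $\widetilde T$.*

*Proof.* Put $r=m^{-1-\eta/2}$ and $\xi_i=\widetilde T(X_i)-T(X_i)+\epsilon\omega_i$. For large $m$ we have $m\delta\le r/2$ and $|X_{i+1}-TX_i|\le|\xi_i|\le r$. For deterministic weights $|b_i|\le1$, Hoeffding's inequality gives
$$\mathbb P_x\Big(\Big|\sum_{i<m}b_i\xi_i\Big|>r\Big)\le2\exp\Big(-\frac{r^2}{8m\epsilon^2}\Big)\le2e^{-m^\eta/8}.\tag{5}$$
Since $|Y_j|\lesssim m$ always, we may discard $O(m)$ events of this kind.

*Orbits that avoid the discontinuities.* Let $\Sigma=\{\beta_0,\dots,\beta_d\}$. Call $x$ *$j$-safe* if $x,Tx,\dots,T^jx$ are all at distance greater than $r$ from $\Sigma$.

Let $x$ be $j$-safe and put $W_i=\xi_0+\dots+\xi_{i-1}$. By (5) we may assume $|W_i|\le r$ for all $i\le j$. By induction, no reflection occurs, $X_i=T^ix+W_i$, and $X_i$ lies in the same $I_\alpha$ as $T^ix$. Taylor's formula gives
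$$\sum_{i<j}c(X_i)-S_jc(x)=\sum_{i<j}c'(T^ix)W_i+O(mr^2)=\sum_{i<j}\xi_i\,S_{j-i-1}c'(T^{i+1}x)+O(1/m).$$
The weights in the last sum are deterministic, and are at most $m^{1+\theta+o(1)}$ by Proposition 3.4(b). By (5) we may assume that the sum is at most $m^{\theta+o(1)}$ in absolute value. Proposition 3.4(c) and $\theta\ge-1$ now give $|Y_j|\le m^{\theta+o(1)}$.

*General orbits.* The quantity $Y$ is additive over consecutive time intervals. By Proposition 3.4(c), any single step contributes at most $m^{\theta+o(1)}$.

Suppose $x$ is not $j$-safe. Let $j_0\le j$ be the first time at which its orbit is within $r$ of $\Sigma$. The previous case applies up to time $j_0-1$ if $j_0\geq1$, and in any case $X_{j_0}$ is within $3r$ of $\Sigma$. So $X_{j_0+1}$ is within $4r$ of an endpoint of some $TI_\alpha$. If this endpoint is $0$ or $1$, then $X_{j_0+2}$ is within $5r$ of the left endpoint of $TI_1$ or the right endpoint of $TI_d$. Both of these lie in $(0,1)$, by irreducibility.

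Endpoints of the $TI_\alpha$ that lie in $(0,1)$ have the form $T\beta_i$, with $1\le i<d$ and $i\ne i_0$, or the form $T^2\beta_{i_0}$. By Lemma 3.3(a), every point within $5r$ of one of them is $m$-safe when $m$ is large. By the Markov property, the previous case applies to the rest of the trajectory. Thus the trajectory consists of at most two safe pieces and three single steps. ∎

## 5 The optimal response in the small-noise limit

### 5.1 The size of the optimal response

We can now prove matching lower and upper bounds.

**Theorem 5.1.** *Let $T$ be regular, let the noise satisfy (T2), and let $c$ be an observable with exponent $\theta$. As $\epsilon\to0$,*
$$\mathcal M_\epsilon=\epsilon^{-\frac23(1+\theta)+o(1)},\qquad\mathcal K_\epsilon=\epsilon^{\frac56-\frac23\theta+o(1)},\qquad\sigma_\epsilon^2=\epsilon^{\frac23(1-2\theta)+o(1)}.$$
*Furthermore, $\|v'\|_1=\epsilon^{-\frac23(1+\theta)+o(1)}$. The optimal map response therefore has the same exponent over the unit ball of every $L^p$ with $2\le p\le\infty$.*

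*Proof.* We have $\|v'\|_1\le\|v'\|_2\lesssim\epsilon^{-1}[u]\asymp\epsilon^{-1}\sigma_\epsilon$. By Lemma 2.2 it suffices to prove
$$\|v'\|_1\ge n^{1+\theta-o(1)}\qquad\text{and}\qquad\sigma_\epsilon\le n^{\theta-1/2+o(1)}.$$

*Lower bound.* By (2), $Nc=v-N(v\circ T)$. Since $v\in V$, this gives $\|Nc\|_2\le2\|v\|_2\le2\|v'\|_1$. As $Nc\to c\ne0$ in $L^2$, the case $\theta=-1$ follows.

Let $\theta>-1$, and use the notation of Section 4.1. By Proposition 3.4, $\|c_k\|_\infty=n^{\theta+o(1)}$ and $\|c_k'\|_\infty\le n^{1+\theta+o(1)}$. So some $I^k_\alpha$ contains an interval of length $n^{-1-\eta}$ on which $c_k$ has constant sign and $|c_k|\ge\frac12\|c_k\|_\infty$. Let $\psi$ be the bump on this interval and let $h=h^k_\alpha$. Then $\psi_h$ is also a bump.

Apply Lemma 4.1(a) with $w=u$ and $(a,b)=(j,j+h)$, and average over $j<t$. Using Lemma 4.1(b) with $\tilde\psi=\psi_h$, we get
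$$\Big|\langle c_k,\psi\rangle+\frac1t\sum_{j<t}\langle S_jc,\psi_h-\psi\rangle\Big|\lesssim n^{-1+2\eta}|u|_* .$$
For $j<t$, the function $S_jc$ is $C^1$ on $I^k$ by Lemma 3.3(b). Hence
$$|\langle S_jc,\psi_h-\psi\rangle|\le n_k^{-1}\|S_jc'\|_\infty\le n^{\theta-\eta(1+\theta)+o(1)}.$$
This is negligible compared with $|\langle c_k,\psi\rangle|=n^{\theta+o(1)}$. Therefore $|u|_*\ge n^{1+\theta-2\eta-o(1)}$. As $\eta$ is arbitrary,
$$\operatorname{Var}(u)\ge n^{1+\theta-o(1)},\qquad\|u\|_2\ge n^{\theta-o(1)}.\tag{6}$$
By (2), $\operatorname{Var}(u)\le\operatorname{Var}(c)+d\|v'\|_1$. This proves the lower bound.

*Upper bound.* Let $m=\lfloor n^{1-\eta}\rfloor$, so that $\epsilon\le m^{-3/2-\eta}$. Let $H=m^{\theta+o(1)}$ be the bound in Proposition 4.3 for $\widetilde T=T$, and put $w=u-G\in V$. Since $\mathbb E_xY_j=(w-L^{*j}w)(x)$, we have $\|w-L^{*j}w\|_2\le H$ for $j\le m$.

The average $\bar w=\frac1m\sum_{j<m}L^{*j}w$ thus satisfies $\|w-\bar w\|_2\le H$ and $\|\bar w-L^*\bar w\|_2\le H/m$. By Proposition 4.2,
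$$\|u-G\|_2\le H\big(1+\|R\|/m\big)\le n^{\theta+2\eta+o(1)}.\tag{7}$$
The left side of (3) equals $Y_m+w(X_m)-w(X_0)$. Hence $\sqrt m\,\sigma_\epsilon\le H+2\|w\|_2$, and $\sigma_\epsilon\le n^{\theta-1/2+3\eta+o(1)}$. Let $\eta\to0$. ∎

### 5.2 Oscillation of the optimal map perturbation

Let $\|f\|_{H^{-1}}$ be the $L^2$ norm of the zero-average primitive of $f$. When $\|f\|_2=1$, this is the usual measure of the length scale on which $f$ oscillates. The function $\dot T_\epsilon\circ T^{-1}$ below is just $\dot T_\epsilon$ with its $d$ pieces reordered.

**Theorem 5.2.** *In the setting of Theorem 5.1, suppose that $\theta\ge0$. Then $\dot T_\epsilon$ changes sign at least $\epsilon^{-2/3+o(1)}$ times, and it converges weakly to zero in $L^2$. If $\theta>0$, then*
$$\|\dot T_\epsilon\circ T^{-1}\|_{H^{-1}}=\epsilon^{2/3+o(1)}.$$

*Proof.* The norm in question is $\|v\|_2/\|v'\|_2$. Since $G=0$, (7) gives $\|v\|_2\le n^{\theta+o(1)}$. So this norm is at most $n^{-1+o(1)}$, which also gives the weak convergence. If $\theta>0$, then $\|v\|_2=\|u-c\|_2\ge n^{\theta-o(1)}$ by (6). This gives the reverse bound.

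If $\dot T_\epsilon$ changes sign $K$ times, then $v$ has at most $K+d$ intervals of monotonicity. For $A>0$, split $[0,1]$ according to whether $|v|\le A$. By Cauchy–Schwarz and Chebyshev's inequality,
$$\|v'\|_1\le2A(K+d)+\|v'\|_2\|v\|_2/A .$$
Optimising in $A$ gives $\|v'\|_1^2\le8(K+d)\|v\|_2\|v'\|_2$. Theorem 5.1 now yields $K\ge n^{1-o(1)}$. ∎

By Proposition 3.4, the hypothesis $\theta\ge0$ holds for every monotone observable in $C^2([0,1])$. For such observables the optimisers have no strong limit point as the noise vanishes.

## 6 Non-infinitesimal map perturbations

In this section we find the range in which linear response predicts the best achievable gain. Define
$$\Delta(\epsilon,\delta)=\sup\int c\,d\mu .$$
The supremum is over all Borel maps $\widetilde T$ of $[0,1]$ with $\sup|\widetilde T-T|\le\delta$, and all stationary probability measures $\mu$ of (1) with $\widetilde T$ in place of $T$. Such measures exist and have bounded densities, because the kernel is bounded. The first-order prediction for $\Delta(\epsilon,\delta)$ is $\delta\|v'\|_1$.

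**Theorem 6.1.** *In the setting of Theorem 5.1, the following hold.*

*(a) For each $a>4/3$, uniformly in $0<\delta\le\epsilon^a$,*
$$\Delta(\epsilon,\delta)=(1+o(1))\,\delta\|v'\|_1\qquad(\epsilon\to0).$$

*(b) Uniformly in $\epsilon\le\delta^{3/4}$, we have $\Delta(\epsilon,\delta)\le\delta^{(1-\theta)/2-o(1)}$ as $\delta\to0$. In particular, if $\theta>-1$ and $\delta=\epsilon^a$ with $0<a<4/3$, then $\Delta(\epsilon,\delta)=o(\delta\|v'\|_1)$.*

*(c) As $\delta\to0$,*
$$\sup_{0<\epsilon\le1/2}\Delta(\epsilon,\delta)=\delta^{(1-\theta)/2+o(1)}.$$

*Proof.* (a) Let $f$ be the density of $\mu$. For $\varphi\in V$ put $v_\varphi=NR\varphi$. We have $\varphi=R\varphi-v_\varphi\circ T$, and stationarity gives $\int R\varphi\,d\mu=\int v_\varphi\circ\widetilde T\,d\mu$. Hence
$$\int\varphi\,d\mu=\int\big(v_\varphi\circ\widetilde T-v_\varphi\circ T\big)f\,dy.\tag{8}$$
The bracket is bounded by $\int_{|z-Ty|\le\delta}|v_\varphi'(z)|\,dz$, so its $L^2$ norm is at most $2\delta\|v_\varphi'\|_2$.

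Take $\varphi=f-1$. Proposition 4.2 gives $\|f-1\|_2\le\delta n^{2+o(1)}\|f\|_2$. Since $\delta n^2\le\epsilon^{a-4/3}$, it follows that $\|f-1\|_2\le\delta n^{2+o(1)}$.

Now take $\varphi=c$. By Taylor's formula, Lemma 2.1(b) and Theorem 5.1,
$$\Big|\int c\,d\mu-\int(\widetilde T-T)\,v'\circ T\,dy\Big|\le2\delta^2\|v''\|_1+2\delta\|v'\|_2\|f-1\|_2\le\delta^2n^{3+\theta+o(1)}.$$
This is $o(\delta\|v'\|_1)$. The linear term is at most $\delta\|v'\|_1$.

Choose $\widetilde T=T+\delta\operatorname{sgn}(v'\circ T)$ where $\delta\le T\le1-\delta$, and $\widetilde T=T$ elsewhere. The linear term is then at least $\delta(\|v'\|_1-\sqrt{2\delta}\,\|v'\|_2)$. By Theorem 5.1, this is $(1-o(1))\delta\|v'\|_1$.

(b) Let $m=\lfloor\delta^{-1/(2+2\eta)}\rfloor$. The hypotheses of Proposition 4.3 hold. By stationarity,
$$m\int c\,d\mu=\mathbb E_\mu Y_m\le m^{\theta+o(1)}.$$
Letting $\eta\to0$ gives the bound. For $\delta=\epsilon^a$, the ratio $\Delta/(\delta\|v'\|_1)$ is then at most $\epsilon^{(1+\theta)(2/3-a/2)-o(1)}$.

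(c) For the lower bound, apply (a) with $\epsilon=\delta^{1/a}$ and let $a\downarrow4/3$.

For the upper bound, fix $a>4/3$, $\eta>0$ and a small $\epsilon_0$. There are three cases.

- If $\epsilon\ge\epsilon_0$, then (8) gives $\Delta\le\delta\|v'\|_\infty\le C(\epsilon_0)\delta$.
- If $\delta^{1/a}\le\epsilon\le\epsilon_0$, then (a) gives $\Delta\le\delta\epsilon^{-\frac23(1+\theta)-\eta}\le\delta^{(1-\theta)/2-\eta}$.
- If $\epsilon<\delta^{1/a}$, then $\Delta(\epsilon,\delta)\le\Delta(\epsilon,\delta^{4/(3a)})$, and (b) applies to the right side.

Let $a\downarrow4/3$ and $\eta\to0$. ∎

Thus, unless $\theta=-1$, the differentiability proved in [AFG] cannot be strengthened to a Lipschitz bound that is uniform in the noise. The supremum of the uniform Hölder exponents is exactly $(1-\theta)/2$. In part (b) we prove only an upper bound.

## 7 Applications

In this section we consider exchanges of four intervals with permutation $(1234)\mapsto(4321)$.

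### 7.1 Typical exchanges of four intervals

This permutation belongs to the stratum $\mathcal H(2)$, where $\theta_2=1/3$ by a theorem of Bainbridge [Ba]. Remark 3.2, Proposition 3.4 and Theorems 5.1 and 6.1 give the following.

**Corollary 7.1.** *For almost every length vector, the cases that occur are exactly those in the table. The first column applies to all $c\in V\cap C^2([0,1])$ outside a closed hyperplane.*

| $\theta(c)$ | $1/3$ | $0$ | $-1/3$ | $-2/3$ | $-1$ |
|---|---|---|---|---|---|
| $\lim\log\mathcal M_\epsilon/\log(1/\epsilon)$ | $8/9$ | $2/3$ | $4/9$ | $2/9$ | $0$ |
| Hölder exponent in Theorem 6.1(c) | $1/3$ | $1/2$ | $2/3$ | $5/6$ | $1$ |

### 7.2 The example of Antown, Froyland and Galatolo

The experiments in [AFG, Section 8.2] use the observable $-\cos x$, a noise density satisfying (T2), and an exchange of Sinai and Ulcigrai [SU]. Its length vector $\lambda$ is the leading eigenvector of
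$$\begin{pmatrix}13&37&77&47\\10&30&60&37\\3&10&24&14\\4&10&19&12\end{pmatrix}=M^2,\qquad M=\begin{pmatrix}2&4&8&5\\1&4&6&4\\0&1&4&2\\1&1&1&1\end{pmatrix}.$$
The characteristic polynomial of $M$ is $z^4-11z^3+21z^2-11z+1$. Its roots are $\Lambda_1=8.73968\ldots$, $\Lambda_2=1.46181\ldots$ and their reciprocals. A statement about almost every map and generic observables does not cover this example, so we treat it directly.

**Theorem 7.2.** *This exchange is regular, and the centred observable $c(x)=\sin1-\cos x$ has exponent*
$$\theta=\frac{\log\Lambda_2}{\log\Lambda_1}=0.1751\ldots$$
*Consequently $\mathcal M_\epsilon=\epsilon^{-0.7834\ldots+o(1)}$, the optimal map perturbation changes sign at least $\epsilon^{-2/3+o(1)}$ times, and the exponent in Theorem 6.1(c) is $0.4124\ldots$*

*Proof.* See Appendix B. ∎

## Appendix A. Proof of Proposition 3.4

*Birkhoff sums.* We use the standard decomposition of orbits [Z2, MMY]. An orbit segment that starts and ends in $I^k$ splits into complete passages through towers of levels $k'\ge k$. There are at most $2\|B(k',k'+1)\|=n_{k'}^{o(1)}$ passages at level $k'$, where the norm is the maximal row sum. Hence, if $\|\varphi_k\|_\infty\le n_k^{s+o(1)}$, then
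$$\max_{j\le m}\|S_j\varphi\|_\infty\le m^{s+o(1)}\quad\text{if }s\ge0,\tag{9}$$
$$|S_j\varphi(x)|\le n_k^{s+o(1)}\ \text{ for }x,T^jx\in I^k\quad\text{if }s<0.\tag{10}$$

*A dichotomy.* Let $\varphi$ have bounded variation. Let $\operatorname{osc}_k\varphi$ be the largest oscillation of $\varphi_k$ on one of the $I^k_\alpha$. Since floors are disjoint, $\operatorname{osc}_k\varphi\le\operatorname{Var}(\varphi)$. Write the vector of averages of $\varphi_k$ over the $I^k_\alpha$ as
$$a_k=\sum_iD_{i,k}(\varphi)\,B(0,k)\chi_i .$$
By Cramer's rule and (R2), the $i$th coordinate of a vector $e$ in this basis is at most $|e|\,n_k^{-\theta_i+o(1)}$. Also $|a_{k+1}-B(k,k+1)a_k|\le n_k^{o(1)}\operatorname{osc}_k\varphi$. Therefore, uniformly in $\varphi$,
$$|D_{i,k+1}(\varphi)-D_{i,k}(\varphi)|\le n_k^{-\theta_i+o(1)}\operatorname{osc}_k\varphi.\tag{11}$$

Suppose $\operatorname{osc}_k\varphi\le n_k^{s+o(1)}$. If $\theta_i>s$, then $D_{i,k}(\varphi)$ converges to a limit $D_i(\varphi)$, with error at most $n_k^{s-\theta_i+o(1)}$. If $\theta_i\le s$, then $|D_{i,k}(\varphi)|\le n_k^{s-\theta_i+o(1)}$. This gives the following dichotomy.

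- If all the limits vanish, then $\|\varphi_k\|_\infty\le n_k^{s+o(1)}$.
- Otherwise $\|\varphi_k\|_\infty=n_k^{\theta_i+o(1)}$, for the largest $\theta_i>s$ with $D_i(\varphi)\ne0$. The lower bound here uses the estimate from Cramer's rule again.

Since $\int\varphi=\int_{I^k}\varphi_k$, (R2) gives $\int\chi_i=0$ for $i\ge2$. Hence $\int\chi_1\ne0$ and $D_1(\varphi)=\int\varphi/\int\chi_1$.

*Claims (a) and (b).* Apply the dichotomy to $c'$ with $s=0$. Let $\tau$ be the largest $\theta_j>0$ with $D_j(c')\ne0$, or $\tau=0$ if there is none. Since $(c_k)'=(c')_k$, we get $\operatorname{osc}_kc\le n_k^{\tau-1+o(1)}$. Equality holds if $\tau>0$, because $\operatorname{osc}_kc'$ is bounded.

Now apply the dichotomy to $c$ with $s=\tau-1$, noting that $D_1(c)=0$. Let $\theta$ be the largest $\theta_i>\tau-1$ with $D_i(c)\ne0$, or $\theta=\tau-1$ if there is none. Then $\theta\in\Theta$ and (a) holds. Claim (b) follows from (9), since $\tau\le1+\theta$.

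*Claim (c).* For $\theta\ge0$ this is (9). For $\theta<0$ we solve the cohomological equation, as in [MMY, MY]. On the dense forward orbit of $0$, define $G(T^j0)=-S_jc(0)$. By (10), the oscillation of $G$ on $I^k$ is at most $n_k^{\theta+o(1)}$. By (b) and the identity $G\circ T^j=G-S_jc$, the same bound holds on every floor of level $k$.

Thus $G$ has one-sided limits everywhere, and only finitely many of its jumps exceed any given positive size. Replace $G$ by its right limit. Then $c=G-G\circ T$ on $[0,1)$.

If $z\notin\Sigma$, the jumps of $G$ at $z$ and at $Tz$ are equal. By Keane's condition, for each $z\in(0,1)$ either $\{T^jz\}_{j\ge0}$ or $\{T^jz\}_{j<0}$ avoids $\Sigma$. So the jump at $z$ is repeated at infinitely many points, and must be zero. Hence $G$ is continuous.

Points at distance at most $\min_\alpha|I^k_\alpha|$ lie in the same floor or in adjacent floors. Therefore $|G(x)-G(y)|\le m^{\theta+o(1)}$ when $|x-y|\le1/m$. Subtracting the average of $G$ gives (c).

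*The remaining claims.* For $i\ge2$, the observable $\chi_i$ has exponent $\theta_i$. For $\theta_j>0$, take $\varphi$ with $\varphi'=\chi_j$. Then $\varphi-\sum_{\theta_i>\theta_j-1}D_i(\varphi)\chi_i$ is an observable with exponent $\theta_j-1$. If $\int c'\ne0$, then $\tau=1$, so $\theta\ge0$.

Finally, suppose $\theta_2>0$. By (11), $D_{2,k}\to D_2$ uniformly on sets of functions with uniformly bounded variation. So $D_2$ is $L^1$-continuous on such sets. Since $D_2(\chi_2)=1$, approximating $\chi_2$ by smooth zero-average functions shows that $D_2$ is a nonzero continuous functional on $V\cap C^2([0,1])$. Outside its kernel, $\theta(c)=\theta_2$. ∎

## Appendix B. Proof of Theorem 7.2

*Regularity.* The first eleven steps of Rauzy–Veech induction have winners $1,1,2,1,4,2,3,2,4,3,4$. They return to the initial permutation, with lengths $\lambda/\Lambda_1$. The induction is thus periodic, so Keane's condition holds. Taking eleven steps per level gives $n_k=\Lambda_1^k$ and $B(k,k+1)=M^\top$. Since $M^2$ is positive, (R1) holds. The eigenvectors of $M^\top$ give (R2), with $\theta_2=\log\Lambda_2/\log\Lambda_1$.

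Each step divides the winner into its shortened version, followed by a translate of the loser. Composing the steps, a floor over $I^k_\alpha$ is divided into floors of level $k+1$ whose types, from left to right, spell the word $\zeta(\alpha)$:
$$\zeta(1)=1\,2343432\,343\,2343432\,1,\qquad\zeta(2)=2343432\,1\,2343432,$$
$$\zeta(3)=343\,2\,343,\qquad\zeta(4)=4321 .$$
By Appendix A, it remains to prove that $D_2(c)\ne0$.

*The functional $D_2$.* Let $M\nu=\Lambda_2\nu$ with $\nu_4=1$, and normalise $\chi_2$ by $\nu\cdot\chi_2=1$. To five decimal places,
$$\lambda=(0.42767,\,0.33826,\,0.11965,\,0.11442),\qquad\nu=(0.51708,\,1.20906,\,-1.26431,\,1).$$
Put $\Phi(x)=D_2(\mathbf 1_{[0,x)})$. By the continuity property in Appendix A, $\Phi$ is continuous and $D_2(\varphi)=\int\varphi\,d\Phi$ for $\varphi\in C^1$. This is a finitely additive measure of the kind studied by Bufetov [Bu].

Since $D_{2,k}=\Lambda_2^{-k}\,\nu\cdot a_k$, a floor over $I^k_\alpha$ has mass $\Lambda_2^{-k}\nu_\alpha$. On such a floor, $d\Phi$ is therefore a rescaled copy of $d\Phi$ on $I_\alpha$. Also $d\Phi$ is $T$-invariant, because $\varphi-\varphi\circ T$ has bounded special Birkhoff sums for every bounded $\varphi$.

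Let $\iota(x)=1-x$. Up to endpoints, $\iota T\iota=T^{-1}$ and $\iota I_\alpha=TI_\alpha$. The image of $d\Phi$ under $\iota$ is therefore $T$-invariant, and gives mass $\nu_\alpha$ to $I_\alpha$. As $M$ is invertible, these masses determine the masses of all floors. So $d\Phi$ is invariant under $\iota$. It is then also invariant under $\iota T$, which reflects each $I_\alpha$ in its midpoint.

*The second moment.* For an interval $J$ with midpoint $m_J$, let
$$q(J)=\int_J\big((x-m_J)^2-|J|^2/12\big)\,d\Phi,\qquad q_\alpha=q(I_\alpha).$$
By symmetry, the first moment of each floor about its midpoint vanishes. Subdividing $I_\alpha$ therefore gives
$$\Lambda_1^2\Lambda_2\,q=Mq+e,\qquad e_\alpha=\sum\nu_\gamma\Big(z^2+\frac{\lambda_\gamma^2-\Lambda_1^2\lambda_\alpha^2}{12}\Big).$$
The sum runs over the letters $\gamma$ of $\zeta(\alpha)$, laid side by side with lengths $\lambda_\gamma$. The number $z$ is the distance from the midpoint of the letter to the midpoint of the word. Evaluating these sums and solving the system gives, with each entry accurate to $10^{-4}$,
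$$e=(3.6062,\,0.4715,\,-0.2592,\,0.0127),\qquad q=(0.0329,\,0.0046,\,-0.0024,\,0.0004).$$
The system is well conditioned, since $\Lambda_1^2\Lambda_2>111$ and the row sums of $M$ are at most $19$.

The unit interval consists of $TI_4,TI_3,TI_2,TI_1$ in this order, and $\Lambda_1\lambda_4=1$. Hence
$$q([0,1))=e_4+\sum_\alpha q_\alpha>0.047.\tag{12}$$

*The remainder.* Let $\Psi(x)=\Phi(x)-x\Phi(1)$, so that
$$D_2\Big(\varphi-\int\varphi\Big)=\int\varphi\,d\Psi=-\int\varphi'\,\Psi\,dx .$$
The sums of $\nu$ over prefixes of the word $1234$ lie in $[0,1.73]$. The sums over prefixes of the words $\zeta(\alpha)$ have modulus at most $2.36$. Expanding $[0,x)$ into floors, and using $\Phi(1)=\Lambda_2<1.73$, gives
$$\|\Psi\|_\infty\le1.73+\frac{2.36}{\Lambda_2-1}<7 .$$

Put $y=x-\frac12$. By symmetry, $\int\sin y\,d\Psi=0$. Hence $D_2(c)=-\cos\frac12\int\cos y\,d\Psi$.

Write $\cos y=1-\frac{47}{96}y^2+p(y)$. Then $|p'(y)|\le\frac16|y^3-y/8|+|y|^5/120$, so
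$$\int_{-1/2}^{1/2}|p'|\le\frac1{384}+\frac1{23040}<0.0027 .$$
Since $\int y^2\,d\Psi=q([0,1))$, (12) gives
$$\Big|\int\cos y\,d\Psi\Big|\ge\frac{47}{96}\cdot0.047-7\cdot0.0027>0.004 .$$
Thus $D_2(c)\ne0$ and $\theta(c)=\theta_2$. The remaining statements follow from Theorems 5.1, 5.2 and 6.1. ∎
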